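# How long can two nodes hide from RoleWalk? Horizons, hardness and a threshold at one half

Claude

*Autonomous unpublished manuscript*

## Abstract

RoleWalk (Chenebaux, 2026) describes a node, one step at a time, by the unordered probabilities of a lazy random walk and by the walker's distance from its start. We ask when a longer walk stops helping: how many steps guarantee that two nodes which still agree will always agree? For return probabilities and walk counts on $n$ nodes, $2n$ steps suffice. We show that for RoleWalk the answer lies between $\Omega(n\log n)$ and $4n^2$ on weighted undirected graphs, but between $\exp(\Omega((n\log n)^{1/3}))$ and $4^n$ on directed graphs. The directed lower bound holds in unweighted regular graphs of diameter 2. Deciding whether two nodes agree forever takes polynomial time on undirected graphs, and is coNP-complete under non-uniform reductions on directed ones. This hardness depends sharply on the laziness of the walk. With a fixed holding probability $\alpha$, the directed problem stays hard for every rational $0<\alpha<1/2$ and is solvable in polynomial time for $\alpha\ge 1/2$.

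## 1 Introduction

Two nodes have the same structural embedding after three steps of a random walk, and still after a thousand. Is it worth taking another step?

For most walk encodings, linear algebra settles this. Each coordinate obeys a linear recurrence of order $n$, so two nodes that agree for $2n$ steps agree forever, with or without edge directions.

RoleWalk [1] escapes this argument. It records the probabilities of the walk but forgets which node carries which, and it forgets this separately at each step. Two walks can therefore match through one permutation of the nodes at step 10 and through another at step 11. We call the number of steps after which no new pair can be separated the *horizon*. We show that changing permutations can postpone it far beyond $2n$.

**Contributions.**

- **A gap between undirected and directed graphs** (Propositions 1–3). The horizon is superlinear but at most quadratic without directions, and at least stretched-exponential with them. Raising our exponent $1/3$ above $1/2$ would improve the best known bound for the Prouhet–Tarry–Escott problem.
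- **Hardness** (Proposition 4). Under standard assumptions, no polynomial-time algorithm decides whether RoleWalk ever separates two nodes of a directed graph.
- **An exact threshold** (Proposition 5). The hardness disappears precisely when the holding probability reaches $1/2$.

## 2 Related work

**Characteristic-function embeddings.** GraphWave [2] summarises a diffusion by the empirical characteristic function of its values. RoleWalk [1] applies this summary to a lazy walk and adds distances and directions. Its analysis compares a few steps with the Weisfeiler–Leman test and shows that distance-regular graphs can defeat every walk length. It does not consider the horizon.

**How long a walk must be.** Fuhlbrück et al. [3] prove that lengths below $2n$ suffice for walk and closed-walk counts, and that this is asymptotically tight. Liu et al. [4] obtain $2n-3$ for return probabilities. Arvind et al. [5] characterise Fürer's spectral invariants by multisets of whole sequences of walk counts, where one permutation serves all lengths. Equivalence of probabilistic automata is decidable in polynomial time [6].

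**Sorted projections.** Rényi's counting argument [7] and a hypercube construction bound the number of projections that determine a point set. Dym et al. [8] give both in every dimension; see [9] for their history and for generic directions. Proposition 1 adapts these two arguments to walks. Alpers and Larman [10] show by pigeonhole that two planar lattice sets of size $O(m^{3+\varepsilon})$ can share $m$ projections. Lemma 2 is their argument applied to consecutive slopes. For the link with equal sums of powers, see [10, 11].

**Linear recurrences.** Encoding a formula by residues modulo primes is due to Stockmeyer and Meyer [12]. Finding a zero of a linear recurrence is NP-hard [13], and checking a given polynomial invariant of a linear loop is coNP-hard [14]. Hiding a linear system in a small perturbation of a stochastic matrix is also known [15]. Calegari and Chen [16] study a condition on all Galois conjugates of a triple of angles, similar in kind to that of Lemma 4.

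**Positioning.** In [14] the input chooses the polynomials to be tested. Here the test is fixed: two vectors must be rearrangements of each other. Its consequences of any bounded degree have a polynomial horizon (Lemma 1). To our knowledge, the superpolynomial horizon of this test, its hardness and the threshold at $1/2$ are new, even for general Markov chains.

## 3 Method

**The embedding.** We recall the definition from [1]. Graphs have no self-loops, and we take their weights $A_{uv}\ge0$ to be rational. If $u$ has $d_u$ out-neighbours and weighted out-degree $s_u$, then
$$H_{uu}=\frac1{d_u+1},\qquad H_{uv}=\frac{d_u}{d_u+1}\frac{A_{uv}}{s_u}\quad(v\ne u).$$
Sinks are absorbing. Put $p^w_u=e_u^\top H^w$. The *block* of step $w$ contains:

- the characteristic function $\sum_j(e^{i\theta p^w_{uj}}-1)$ on a finite grid of frequencies $\theta$, which we assume contains 1, as the default grid does;
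- the *layer masses*, that is, the mass of $p_u^w$ at each distance from $u$;
- optionally, the mean and standard deviation of the curvature $\kappa$ under $p^w_u$.

The curvature is computed on the unweighted symmetrisation. There, $\kappa_x$ is the average over edges $xy$ of $(c_{xy}+2)/(\max(d_x,d_y)+1)$, where $c_{xy}$ counts common neighbours; it is 0 at isolated nodes. We omit constant scale factors.

The $L$-step embedding consists of the blocks $w=1,\dots,L$. On a directed graph, each block is computed for the out-walk $H_+$ (on $A$) and for the in-walk $H_-$ (on $A^\top$). The embedding then also contains the *mixed probes*, the characteristic functions of row $u$ of $H_+H_-$ and of $H_-H_+$.

**Horizon.** Step $w$ *separates* two nodes if their blocks at step $w$ differ. Two nodes, possibly in different graphs, are *equivalent* if their embeddings agree for every $L$. The horizon is the least $L$ such that equal $L$-step embeddings imply equivalence in graphs with at most $n$ nodes. We write it $T_{\rm und}(n)$ or $T_{\rm dir}(n)$.

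**Clocks.** The directed construction starts from $m$ cycles, each with some marked positions. One token moves around each cycle. The number $S(w)$ of tokens on marked positions is a linear function of the state, and it may reach $m$ only after a very long time.

**Hiding the count.** Take two sets $P,Q\subset\mathbb Z^2$ whose multisets of values $a+tb$ agree for $t=0,\dots,m-1$ and differ for $t=m$. The walk from one root produces the values $a+S(w)b$ for $(a,b)\in P$. The walk from the other root does the same for $Q$. They match until all clocks are on marked positions together.

**Removing other evidence.** Finally, we lift this system to a regular graph. The lift cancels the effect of the self-loops on the clocks. It also gives both roots the same layers, in-walk blocks, mixed probes and curvature coordinates.

## 4 Properties

Statements concern exact arithmetic without pruning, and hold with or without curvature. The letter $c$ denotes a positive absolute constant, and lower bounds are for large $n$. Proofs are in Appendix A.

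**Proposition 1 (Undirected graphs).** *We have $c\,n\log n\le T_{\rm und}(n)\le 4n^2$.*

The proof also shows that the walks of equivalent nodes match through just two permutations, one for odd steps and one for even steps. With directions, the separating steps can instead be prescribed almost freely.

**Proposition 2 (Prescribed separation).** *Let $m\ge2$. For $i=1,\dots,m$, let $q_i\ge2$ and $F_i\subseteq\mathbb Z/q_i$. There is an unweighted directed graph on*
$$n=O\Big(m^3\log^2m+\sum_iq_i\Big)$$
*nodes, of diameter 2 and with all in- and out-degrees equal to $n/2-1$, containing nodes $u,v$ with the following properties. Their mixed probes agree, and step $w$ separates them if and only if*
$$w\ge5\quad\text{and}\quad w\bmod q_i\in F_i\ \text{ for every } i.$$

Let $K(n)$ be the largest $k$ for which two different multisets of $n$ integers have equal power sums of degrees $1,\dots,k$. Determining it is the Prouhet–Tarry–Escott problem. The known bounds are $c\sqrt n\le K(n)\le n-1$ (see [11, Remark 6.3]).

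**Proposition 3 (Directed graphs).**
$$\exp\big(c\,(n\log n)^{1/3}\big)\ \le\ T_{\rm dir}(n)\ \le\ 2\binom{n+K(n)}{K(n)+1}\ <\ 4^n .$$

In particular, $T_{\rm dir}(n)\le 2n^{K(n)+1}$. A lower bound $\exp(\omega(\sqrt n\log n))$ would therefore give Prouhet–Tarry–Escott solutions of degree $k$ and size $o(k^2)$, and no such family is known.

A long horizon does not by itself rule out a shortcut that avoids running the walk. The next result does.

**Proposition 4 (Deciding equivalence).** *Equivalence is decidable in polynomial time on undirected graphs. On directed graphs it is in coNP, and it is coNP-hard under polynomial-time many-one reductions with polynomial advice. This holds already for two nodes of one unweighted regular graph. A polynomial-time algorithm would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$, and would also refute the exponential time hypothesis.*

RoleWalk stays put with probability below $1/2$ whenever $d_u\ge2$. To see whether this matters, define *$\alpha$-RoleWalk* by the same embedding, with $H_{uu}=\alpha$ and $H_{uv}=(1-\alpha)A_{uv}/s_u$ at every node that is not a sink.

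**Proposition 5 (Threshold at one half).** *Fix a rational $\alpha\in(0,1)$, and consider equivalence for $\alpha$-RoleWalk on weighted directed graphs.*

**(a)** *If $\alpha<1/2$, it is coNP-complete in the sense of Proposition 4, with the same consequences.*

**(b)** *If $\alpha\ge1/2$, it is decidable in deterministic polynomial time.*

Part (b) holds for all rational walks whose holding probabilities are at least $1/2$. It does not follow from aperiodicity, since the walks in (a) are aperiodic too. Nor do the clocks disappear at $1/2$. On a directed $q$-cycle with $\alpha=1/2$, the probabilities at positions 0 and 1 coincide whenever $w\equiv1\pmod q$. The proof shows that the surviving clocks can express only linear equations over $\mathbb F_2$.

## 5 A worked example

For $m=3$, take $P=\{(4,0),(2,3),(0,3)\}$ and $Q=\{(4,1),(0,4),(2,1)\}$.

| $S(w)$ | $a+S(w)b$ on $P$ | $a+S(w)b$ on $Q$ | Same multiset |
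|---|---|---|---|
| 0 | 4, 2, 0 | 4, 0, 2 | yes |
| 1 | 4, 5, 3 | 5, 4, 3 | yes |
| 2 | 4, 8, 6 | 6, 8, 4 | yes |
| 3 | 4, 11, 9 | 7, 12, 5 | no |

The first three rows match through three different permutations. In the last row, both sides still have sum 24 and sum of squares 218.

Use cycles of lengths 97, 101 and 103, each marked at 0. The proof of Proposition 2, with $R=4$, gives a graph on 5,040 nodes. Its two roots are first separated at step $97\cdot101\cdot103=1{,}009{,}091$.

## 6 Beyond separate steps

The long horizon comes from summarising each step on its own. Suppose one records instead the multiset of vectors $(p^1_{uj},\dots,p^L_{uj})$, as [5] does for walk counts. Then $L=2n$ suffices on every graph, because the difference of two matched sequences obeys a recurrence of order $2n$.

For the graphs behind Proposition 3, with $m\ge3$, it is enough to read steps 5 and 6 together. There $S(5)=1$ and $S(6)=2$, and the pairs $(a+b,a+2b)$ distinguish $P$ from $Q$.

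In contrast, no other symmetric summary of a single step helps. Until the separating step, the two walks have the same entropy, the same largest probabilities and the same distance to the uniform law.

## 7 Limitations

- **The horizons are not determined exactly.** Gaps remain between $n\log n$ and $n^2$, and between the exponents $1/3$ and 1. For $\alpha\ge1/2$ we prove a polynomial algorithm, but not a polynomial horizon.
- **Exact arithmetic.** In our graphs, the difference at step $w$ is exponentially small in $w$. The results concern expressive power and do not recommend long walks in floating point.
- **Advice.** The sets $P,Q$ come from a pigeonhole argument. A polynomial-time construction would make the reductions uniform.
- **Weights.** The lower bound of Proposition 1 and the hardness in Proposition 5(a) use weighted graphs.

## 8 Conclusion

Forgetting the labels separately at each step has a modest cost on undirected graphs, where quadratically many steps reveal all that RoleWalk can see. On directed graphs it lets two nodes hide for a stretched-exponential time, and makes their equivalence hard to decide. Holding probability $1/2$ is exactly where that decision becomes tractable.

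## Appendix A: Proofs

We write $J$ for an all-ones matrix, $[\cdot]$ for an indicator, and $x\sim y$ when two vectors are rearrangements of each other. When comparing nodes $u,v$ of two graphs, we pad both graphs to $n$ nodes with isolated nodes, which changes neither embedding. Their walks are $H$ and $H'$. We use Descartes' rule in the following form: a nonzero real combination of $d$ exponentials with distinct positive bases has at most $d-1$ real zeros.

**Lemma 1 (Reading the blocks).** *The following hold for any rational stochastic $H,H'$.*

**(a)** *Two rational probability vectors of length $n$ have equal characteristic functions on the grid if and only if they are rearrangements of each other.*

**(b)** *Layer and curvature coordinates that agree at steps $1,\dots,2n$ agree at all steps.*

**(c)** *If the $k$-th power sums of $p^w_u$ and $p^w_v$ agree for $1\le w\le2\binom{n+k-1}{k}$, they agree for all $w\ge1$.*

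*Proof.* (a) Let $D$ be a common denominator and $z=e^{i/D}$. The value at frequency 1 is $\sum_j(z^{Dp_j}-1)$. By Lindemann's theorem $z$ is transcendental. Hence this value determines the multiset of positive exponents $Dp_j$. The converse is immediate.

(b), (c) The map $F(x)\mapsto F(xH)$ is linear on forms of degree $k$, a space of dimension $\binom{n+k-1}{k}$. By Cayley–Hamilton, for any two such forms, $F(p^w_u)-F'(p^w_v)$ obeys a monic recurrence whose order is twice this dimension. This gives (c). Layer masses and the first two moments of $\kappa$ are fixed linear forms in the row, which gives (b). ∎

**Proof of Proposition 1.** *Upper bound.* On each nontrivial component, $H$ is reversible with respect to $s_x(d_x+1)/d_x$. So it is diagonalisable with real eigenvalues.

Fix a parity of $w\ge1$. On that parity, all sequences $w\mapsto p^w_{uj}$ and $w\mapsto p^w_{vj}$ are combinations of the same at most $2n$ exponentials $|\lambda|^w$. Two different such sequences therefore coincide at most $2n-1$ times.

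Suppose $p^w_u\sim p^w_v$ for $w\le4n^2$. Cancel identical sequences from the two sides. If a sequence remains on the side of $u$, it meets one of the at most $n$ remaining sequences of $v$ at each of $2n^2$ steps. This is impossible, since $n(2n-1)<2n^2$. Thus one permutation matches the rows at all steps of this parity. Lemma 1(a) and (b) finish the proof.

*Lower bound.* Let $k\ge4$ be even and $d=2^{k-1}$. Let $\Lambda$ be $3I$ plus the adjacency matrix of the path on $d$ nodes. Its eigenvalues are distinct and positive, and no eigenvector is orthogonal to $e_1$.

Split $\{0,\dots,k(d-1)-1\}$ into $k$ sets of size $d-1$. Choose a nonzero $c_i\in\mathbb Q^d$ such that $y_i(t)=c_i^\top\Lambda^te_1$ vanishes on the $i$-th set. By Descartes' rule, $y_i$ has no other zero.

Let $C_\pm$ have the $d$ rows $\sum_i\epsilon_ic_i^\top$, where $\epsilon\in\{\pm1\}^k$ and $\prod_i\epsilon_i=\pm1$. Both matrices satisfy $C_\pm^\top C_\pm=d\sum_ic_ic_i^\top$. Scale the $c_i$ by a small rational so that $\Lambda-C_\pm^\top C_\pm$ is positive definite. By the $LDL^\top$ factorisation and the four-square theorem, this difference equals $V^\top V$ for some $V\in\mathbb Q^{4d\times d}$. Put
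$$W_\pm=\begin{pmatrix}C_\pm\\V\end{pmatrix},\qquad M_\pm=\begin{pmatrix}0&W_\pm^\top\\W_\pm&0\end{pmatrix}.$$
Since $W_\pm^\top W_\pm=\Lambda$,
$$M_\pm^{2t}e_1=(\Lambda^te_1,\,0),\qquad M_\pm^{2t+1}e_1=(0,\,W_\pm\Lambda^te_1).$$

Let $n=12d$, and consider the two matrices
$$\frac Jn+\eta\,M_\pm\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
where the rational $\eta>0$ is small enough that all entries are positive. Each is symmetric and stochastic, with diagonal $1/n$. So each is the RoleWalk matrix of the complete graph weighted by its off-diagonal entries.

The first row of the $w$-th power has, for each $j$, the two entries $1/n\pm\eta^w2^{w-1}(M^w)_{1j}$, with $M=M_+$ or $M_-$. The return probabilities agree, there are only two layers, and $\kappa\equiv1$. The rows agree at even steps.

As $k$ is even, the rows of $C_\pm$ come in opposite pairs. Hence step $2t+1$ fails to separate the first nodes exactly when $C_+\Lambda^te_1\sim C_-\Lambda^te_1$. If some $y_i(t)=0$, flipping $\epsilon_i$ gives such a rearrangement. Otherwise the $k$-th power sums differ by
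$$\sum_\epsilon\Big(\prod_i\epsilon_i\Big)\Big(\sum_i\epsilon_iy_i(t)\Big)^k=2^kk!\prod_iy_i(t)\ne0 .$$
So the first separating step is $2k(d-1)+1=\Omega(n\log n)$. Successive values of $n$ differ by a factor of 4, so the bound holds for all large $n$. ∎

For $P\subset\mathbb Z^2$, let $\pi_tP$ be the multiset of the values $a+tb$ over $(a,b)\in P$.

**Lemma 2 (Consecutive slopes; after [10]).** *For $m\ge2$ there are $R=O(m^3\log^2m)$ and sets $P,Q\subseteq\{0,\dots,R\}^2$ with $|P|=|Q|\le R$, such that $\pi_tP=\pi_tQ$ for $t=0,\dots,m-1$ and $\pi_mP\ne\pi_mQ$.*

*Proof.* Let $Y=\lceil10m\log_2m\rceil$ and $R=mY^2$. Consider the $2^R$ subsets of the box $\{0,\dots,mY-1\}\times\{0,\dots,Y-1\}$.

For $0\le t<m$, the form $a+tb$ takes at most $2mY$ values on the box, each at most $Y$ times. So there are at most $(Y+1)^{2m^2Y}$ tuples $(\pi_0,\dots,\pi_{m-1})$. This number is less than $2^R$, because $Y+1<m^5$. Hence two different subsets share these projections, and in particular have the same size.

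The form $a+mYb$ is injective on the box. So the least integer $t^*\ge0$ at which their projections differ lies in $[m,mY]$. Apply the shear $(a,b)\mapsto(a+(t^*-m)b,\,b)$ to both sets. It shifts the slopes as required and keeps all coordinates in $[0,R]$. ∎

**Lemma 3 (Lift).** *Let $B$ be the adjacency matrix of an unweighted loopless directed graph on $r-4$ nodes, two of which are $o,o'$. In polynomial time one can build an unweighted directed graph on $n=8r$ nodes, of diameter 2 and with all in- and out-degrees $n/2-1$, and two nodes $u,v$ with equal mixed probes. Step $w$ separates them if and only if $w\ge2$ and rows $o,o'$ of $B^{w-2}$ are not rearrangements of each other.*

*Proof.* Add four new nodes, with edges $i\to k\to o$ and $i'\to k'\to o'$. Let $M$ be the resulting $r\times r$ adjacency matrix, and let $Z=J-I-M$.

Let $\chi_1,\dots,\chi_4$ be the functions $y_1,\,y_2,\,y_3,\,y_1y_2y_3$ on $\{\pm1\}^3$, viewed as vectors of length 8. They are pairwise orthogonal, and odd under $y\mapsto-y$. On the nodes $(j,y)$, define
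$$\Sigma=M\otimes\chi_1\chi_1^\top+I\otimes\chi_2\chi_2^\top+Z\otimes\chi_3\chi_4^\top .$$
Its entries are $\pm1$, its diagonal entries are 1, and its rows and columns sum to zero. Draw an edge at each off-diagonal entry $+1$. The degrees are as claimed, and
$$H_+=H=\frac{J+\Sigma}{n},\qquad H_-=H^\top,\qquad H^w=\frac Jn+\frac{\Sigma^w}{n^w}.$$
Orthogonality gives
$$\Sigma^w=8^{w-1}\big(M^w\otimes\chi_1\chi_1^\top+I\otimes\chi_2\chi_2^\top\big)\qquad(w\ge2).\tag{1}$$
The entries of $M^2$ are at most $r-2$, since $i$ and $i'$ have no in-edges. So $H^2$ is positive and the diameter is 2.

Take $u=(i,\mathbf 1)$ and $v=(i',\mathbf 1)$. We call the eight nodes $(j,\cdot)$ the *fibre* of $j$.

*Out-walk.* All rows of $\Sigma$ are rearrangements of each other. Let $w\ge2$. By (1), row $u$ of $8^{1-w}\Sigma^w$ equals $\chi_2$ on its own fibre. On any other fibre $j$, it has four copies each of $\pm(M^w)_{ij}$. Row $i$ of $M^w$ is row $o$ of $B^{w-2}$ padded with zeros, and it is non-negative. The same holds for $v$ and $o'$. So $p^w_u\sim p^w_v$ exactly when the two rows of $B^{w-2}$ are rearrangements. It remains to show that all other coordinates agree.

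*In-walk.* All rows of $\Sigma^\top$ are rearrangements of each other. Columns $i,i'$ of $M$ vanish. So for $w\ge2$, rows $u$ and $v$ of $(\Sigma^\top)^w$ equal $8^{w-1}\chi_2$ on their own fibre and zero elsewhere.

*Layers.* Step 1 agrees by regularity. For $w\ge2$, the return probability is $1/n+8^{w-1}/n^w$ for both nodes and both directions. The mass within out-distance 1 of $u$ is
$$\sum_z(H^w)_{uz}\frac{1+\Sigma_{uz}}2=\frac12+\frac{(\Sigma^w\Sigma^\top)_{uu}}{2n^w}=\frac12+\frac{8^w}{2n^w},$$
because $(M^wM^\top)_{ii}=(M^w)_{ik}=0$. The in-walk gives the same value, since column $i$ of $M$ vanishes. The computation for $v$ is identical, and all remaining mass is at distance 2.

*Curvature.* The map $(j,y)\mapsto(j,-y)$ is an automorphism, so it preserves $\kappa$ and $\kappa^2$. Every row of $\Sigma^w$ and $(\Sigma^\top)^w$ is odd under this map. Hence both moments equal their values under the uniform law.

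*Mixed probes.* We have $HH^\top=J/n+\Sigma\Sigma^\top/n^2$ and $H^\top H=J/n+\Sigma^\top\Sigma/n^2$, where
$$\begin{aligned}\Sigma\Sigma^\top&=8\big(MM^\top\otimes\chi_1\chi_1^\top+I\otimes\chi_2\chi_2^\top+ZZ^\top\otimes\chi_3\chi_3^\top\big),\\ \Sigma^\top\Sigma&=8\big(M^\top M\otimes\chi_1\chi_1^\top+I\otimes\chi_2\chi_2^\top+Z^\top Z\otimes\chi_4\chi_4^\top\big).\end{aligned}$$
With degrees taken in $M$, the entries in row $i$ are
$$\begin{aligned}(MM^\top)_{ij}&=[j=i],&(ZZ^\top)_{ij}&=r-1-\mathrm{outdeg}(j)-[j\ne i]-[j\notin\{i,k\}],\\ (M^\top M)_{ij}&=0,&(Z^\top Z)_{ij}&=r-1-\mathrm{indeg}(j)-[j\notin\{i,k\}].\end{aligned}$$
Row $i'$ has the same formulas with $i',k'$ in place of $i,k$. The permutation $(i\,i')(k\,k')$ preserves degrees. Applied to the fibres, it therefore carries row $u$ of either product to row $v$. ∎

**Proof of Proposition 2.** Take $P,Q,R$ from Lemma 2, and put $S(w)=\#\{i:w\bmod q_i\in F_i\}$. Build a directed graph from:

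- a directed cycle on $\mathbb Z/q_i$ for each $i$;
- a node $o$ with an edge to position $5\bmod q_i$ of each cycle;
- $R$ *unit* nodes, each receiving an edge from every node of the first cycle;
- $R$ *counter* nodes, each receiving an edge from every position in $F_i$ of cycle $i$, for all $i$;
- one *output* node for each $(a,b)\in P$, receiving edges from $a$ unit nodes and $b$ counter nodes.

Count walks from $o$. For $t\ge0$, exactly one walk of length $t+1$ ends in each cycle, at position $t+5$. At length $t+2$, each unit node therefore receives one walk and each counter node receives $S(t+5)$. At length $w-2$, output $(a,b)$ receives $a+S(w)b$ walks if $w\ge5$, and none otherwise.

Add a disjoint copy built from $Q$, with start node $o'$, and let $B$ be the adjacency matrix of the union. The counts in the two copies agree away from the outputs. So rows $o,o'$ of $B^{w-2}$ fail to be rearrangements exactly when $w\ge5$ and $\pi_{S(w)}P\ne\pi_{S(w)}Q$. The last condition means $S(w)=m$.

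Apply Lemma 3. The resulting graph has $8\big(4+2(1+\sum_iq_i+2R+|P|)\big)$ nodes. ∎

**Proof of Proposition 3.** In Proposition 2, take the first $m$ primes as moduli and $F_i=\{0\}$. These primes sum to $O(m^2\log m)$, so the graph has $O(m^3\log^2m)$ nodes. The first separating step is their product, which is at least $m!$. Taking $m$ to be a small constant times $n^{1/3}(\log n)^{-2/3}$ gives the lower bound.

For the upper bound, suppose two embeddings agree for $2\binom{n+K(n)}{K(n)+1}\ge2n$ steps. By Lemma 1, the layers, the curvature coordinates and the power sums of degree at most $K(n)+1$ agree at every step, in both directions. After clearing denominators, the definition of $K(n)$ forces $p^w_u\sim p^w_v$ for every $w$. The mixed probes do not depend on $L$.

Finally, Newton's identities give $K(n)\le n-1$, so the bound is at most $\binom{2n}{n}<4^n$. ∎

**Proof of Proposition 4.** On undirected graphs, compare the sorted rows and the other coordinates for $4n^2$ steps.

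*Membership in coNP.* Differences in mixed probes, layers or curvature are found directly, by Lemma 1. Any other inequivalence is witnessed by a direction, a step $w<4^n$ and a degree $k\le n$ such that
$$X=\sum_j\big((DH)^w\big)_{uj}^{\,k}-\sum_j\big((DH')^w\big)_{vj}^{\,k}\ne0,$$
where $D$ is a common denominator of $H$ and $H'$. Since $|X|\le D^{wk}$, the integer $X$ has at most $wk\log_2D$ prime factors. So some prime with polynomially many bits does not divide it. Given this modulus, repeated squaring verifies $X\ne0$ in polynomial time.

*Hardness.* Take a 3-CNF formula with $m\ge2$ clauses. Following [12], let an integer $w$ make the $j$-th variable true when the $j$-th prime divides $w$. By the Chinese remainder theorem, every assignment arises from arbitrarily large $w$.

Let $q_i$ be the product of the primes of the variables in clause $i$, and let $F_i$ be the set of residues that satisfy this clause. The nodes of Proposition 2 are equivalent exactly when the formula is unsatisfiable. The construction takes polynomial time given $P$ and $Q$. These depend only on $m$ and serve as advice.

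*Exponential time hypothesis.* By [17], the hypothesis excludes time $2^{o(N)}$ for 3-CNF formulas with $N$ clauses. Divide the clauses evenly into $m=\lceil N^{1/4}\rceil$ groups, and use one pair $(q_i,F_i)$ per group. Then $q_i\le\exp(O(N^{3/4}\log N))$. Exhaustive search finds $P,Q$ in time $2^{O(R)}=\exp(O(N^{3/4}\log^2N))$. So the instance is built without advice in time $2^{o(N)}$, and a polynomial-time equivalence test would decide the formula in time $2^{o(N)}$. ∎

**Proof of Proposition 5(a).** The bound $4^n$ and the proof of membership apply to any rational walk. For hardness it suffices to replace the lift.

Keep $\Sigma,u,v$ from Lemma 3, padding $B$ with isolated nodes so that $n>3/(2\alpha)$. Let $E$ be the stochastic matrix that sends $(j,y)$ to each of $(j,y)$ and $(j,-y)$ with probability $1/2$. Then $E^2=E=E^\top$ and $E\Sigma=\Sigma E=0$. Put
$$U=(1-\gamma)\frac Jn+\gamma E,\qquad\varepsilon=\frac{1-\gamma}{2n},\qquad H=U+\varepsilon\Sigma .$$
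The diagonal of $H$ is $3(1-\gamma)/(2n)+\gamma/2$. Because $\alpha<1/2$, it equals $\alpha$ for a rational $\gamma\in(0,1)$.

The matrix $H$ is positive and doubly stochastic. Use its off-diagonal entries as weights. Then $H$ and $H^\top$ are the out- and in-walks of $\alpha$-RoleWalk, and
$$H^w=U^w+\varepsilon^w\Sigma^w,\qquad HH^\top=U^2+\varepsilon^2\Sigma\Sigma^\top,\qquad H^\top H=U^2+\varepsilon^2\Sigma^\top\Sigma,$$
with $U^w=(1-\gamma^w)J/n+\gamma^wE$.

By the proof of Lemma 3, in each of $\Sigma^w$, $(\Sigma^\top)^w$, $\Sigma\Sigma^\top$ and $\Sigma^\top\Sigma$, row $u$ on its own fibre equals row $v$ on its own fibre, entry by entry. A power of $U$ adds the same vector to these two fibres, and a common constant elsewhere. So the two rows are rearrangements in exactly the same cases as before, and the return probabilities agree. The graph is complete, so it has two layers and $\kappa\equiv1$.

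The separating steps are therefore those of Lemma 3, and the mixed probes agree. Both reductions in Proposition 4 apply. ∎

Part (b) needs two lemmas. The first limits how many eigenvalues in a half-plane can take part in one long clock.

**Lemma 4 (Four points in a half-circle).** *There is an absolute constant $q_0$ with the following property. Let $\theta\in(\mathbb Q/\mathbb Z)^4$ have order $N$. Suppose that, for every $a$ coprime to $N$, the four points $a\theta_i$ lie in a closed half-circle of $\mathbb R/\mathbb Z$. Then some $\theta_i-\theta_j$ with $i\ne j$ has order at most $q_0$.*

*Proof.* Otherwise there is a sequence of such quadruples in which all six orders tend to infinity. To each quadruple attach the law of $a\theta$, for $a$ uniform in $(\mathbb Z/N)^\times$. Its Fourier coefficient at $k\in\mathbb Z^4$ is the average of the primitive $q$-th roots of unity, where $q$ is the order of $k\cdot\theta$. This average has modulus at most $1/\varphi(q)$.

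Pass to a subsequence along which the laws converge to a measure $\nu$ and, for every $k$, the order of $k\cdot\theta$ is bounded or tends to infinity. The vectors $k$ of bounded order form a subgroup $\Gamma$, and $\hat\nu$ vanishes outside $\Gamma$.

If a nonzero multiple of $k$ lies in $\Gamma$, so does $k$. Hence no $e_i-e_j$ lies in the rational span of $\Gamma$, and some vector $b\perp\Gamma$ has distinct coordinates. Relabel so that $b_1<b_2<b_3<b_4$.

The Fourier coefficients show that $\nu$ is invariant under translation by $tb$ for all real $t$. Lying in a closed half-circle is a closed condition. So, for $y$ in the support of $\nu$, the points $x_i(t)=y_i+tb_i$ lie in a closed half-circle at all times.

Let $\langle x\rangle$ be the representative of $x$ in $(-\tfrac12,\tfrac12]$. Outside the discrete set of times at which two points are antipodal, the half-circle condition gives
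$$\langle x_3-x_1\rangle=\langle x_2-x_1\rangle+\langle x_3-x_2\rangle .$$
For $i<j$, the function $\langle x_j-x_i\rangle$ jumps by $-1$ along an arithmetic progression of gap $1/(b_j-b_i)$, and is continuous elsewhere. So the progression on the left is the disjoint union of the two on the right. Their gaps are integer multiples $g,g'$ of its gap, with $1/g+1/g'=1$. Thus $g=g'=2$, and $b_2-b_1=b_3-b_2$.

The same argument with $x_4$ in place of $x_3$ gives $b_2-b_1=b_4-b_2$. This contradicts $b_3<b_4$. ∎

The next lemma uses two standard results.

- **Skolem–Mahler–Lech** (see [18]). Let $\mu_1,\dots,\mu_k$ be nonzero complex numbers, no quotient of two of which is a root of unity. If the polynomials $P_i$ are not all zero, then $\sum_iP_i(t)\mu_i^t$ has finitely many zeros $t\in\mathbb N$.
- **Exact algebra.** The Jordan decomposition of a rational matrix can be computed in polynomial time, working in $\mathbb Q(\lambda)$ separately for each eigenvalue $\lambda$ [19]. Arithmetic and zero tests in a field generated by a bounded number of eigenvalues also take polynomial time.

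**Lemma 5 (Density of coincidences).** *Let $W$ be a rational $d\times d$ matrix whose nonzero eigenvalues have positive real part, and let $x,y\in\mathbb Q^d$. The natural density of $\{w\in\mathbb N:x^\top W^wy=0\}$ can be computed in polynomial time.*

*Proof.* Put two nonzero eigenvalues in the same *class* if their quotient is a root of unity. Such a quotient has degree at most $d^2$, so its order $q$ satisfies $q\le2\varphi(q)^2\le2d^4$. Classes can therefore be computed in polynomial time.

*Classes of size at most three.* For $N=q_0!$, every class of $W^N$ has at most three elements. Otherwise, $W$ has four eigenvalues $\lambda_i=\lambda_1e^{2\pi\mathrm i\theta_i}$, with rational $\theta_i$, whose $N$-th powers are distinct. For each $a$ coprime to the order of $\theta$, some automorphism of $\overline{\mathbb Q}$ raises all the $e^{2\pi\mathrm i\theta_i}$ to the power $a$. It maps the $\lambda_i$ to nonzero eigenvalues of $W$, which lie in the right half-plane. So the points $a\theta_i$ lie in a half-circle. By Lemma 4 two of the $\lambda_i^N$ coincide, a contradiction.

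The algorithm need not know $q_0$: it tries $N=1,2,\dots$ until all classes of $W^N$ have size at most three. It then treats each residue of $w$ modulo $N$ separately and averages the densities.

*Periodic conditions.* Fix a residue $r$. For $t\ge d$,
$$x^\top W^{r+Nt}y=\sum_{\lambda}\sum_{\ell<d}c_{\lambda\ell}\,t^\ell\lambda^t,$$
where $\lambda$ runs over the nonzero eigenvalues of $W^N$, and the coefficients $c_{\lambda\ell}\in\mathbb Q(\lambda)$ are computable in polynomial time. Let $\mathcal Z$ be the set of $t\in\mathbb N$ such that
$$\sum_{\lambda\in C}c_{\lambda\ell}\lambda^t=0\qquad\text{for every class } C\text{ and every }\ell.\tag{2}$$
Let $q^*$ be a common multiple of the orders of all quotients within classes. Then $\mathcal Z$ is periodic modulo $q^*$.

On a residue class modulo $q^*$, each $C$ contributes a polynomial times a single exponential, and these polynomials all vanish exactly when (2) holds. Skolem–Mahler–Lech applies on each residue class outside $\mathcal Z$. So the zero set differs from $\mathcal Z$ by a finite set.

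*At most two residues per condition.* Discard the conditions in (2) whose coefficients are all zero. Dividing any other condition by one of its exponentials gives
$$c_1+c_2\zeta^t+c_3\xi^t=0,$$
where $c_1\ne0$, the numbers $\zeta,\xi$ are roots of unity, and terms with zero coefficient are omitted.

With one term there is no solution. With two terms, $\zeta^t$ is determined. With three, $\zeta^t$ lies on the unit circle and on the circle $|c_1+c_2z|=|c_3|$, which has a different centre. This leaves at most two values of $\zeta^t$, and each determines $\xi^t$.

So the $i$-th condition allows at most two residues of $t$ modulo $q_i$, the least common multiple of the orders of its roots of unity. As $q_i\le4d^8$, we find these residues by trying them all. If some condition allows none, the density is zero.

*Counting by linear algebra.* Choose one allowed residue $a_i$ for each condition. By the Chinese remainder theorem, the choices have a common solution exactly when
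$$a_i\equiv a_j\pmod{\gcd(q_i,q_j)}\qquad\text{for all } i,j.$$
In that case they define one residue class modulo $\mathrm{lcm}_i\,q_i$, and different choices define disjoint classes. So the density of $\mathcal Z$ is the number of compatible choices divided by $\mathrm{lcm}_i\,q_i$.

Encode each choice by a bit, fixed to 0 if there is only one option. For given $i,j$, the set of compatible pairs of bits cannot have exactly three elements. Indeed, the congruences $a\equiv a'$, $a\equiv b'$ and $b\equiv a'$ imply $b\equiv b'$. Every subset of $\mathbb F_2^2$ of size 0, 1, 2 or 4 is defined by affine equations. The compatible choices are thus the solutions of a linear system over $\mathbb F_2$, and Gaussian elimination counts them. ∎

**Proof of Proposition 5(b).** Compare the mixed probes and the first $2n$ blocks directly. If they agree, then by Lemma 1 it remains to decide, for each direction, whether $p^w_u\sim p^w_v$ for all $w\ge n$.

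The matrices $2H-I$ and $2H'-I$ are stochastic. So the eigenvalues of $W=H\oplus H'$ lie in the disc $|z-\tfrac12|\le\tfrac12$, and the nonzero ones have positive real part.

List the entries of the two rows as $f_1(w),\dots,f_{2n}(w)$. Let $\sigma_j=1$ for the entries of $p^w_u$ and $\sigma_j=-1$ for those of $p^w_v$. Define
$$\Delta(w)=\sum_{j,l}\sigma_j\sigma_l\,[f_j(w)=f_l(w)]=\sum_{z}\Big(\sum_{j:\,f_j(w)=z}\sigma_j\Big)^2 .$$
This is a non-negative integer, and it vanishes exactly when $p^w_u\sim p^w_v$. Its long-run average is $\sum_{j,l}\sigma_j\sigma_l\delta_{jl}$, where $\delta_{jl}$ is the density of the zeros of $f_j-f_l$. By Lemma 5, this average can be computed in polynomial time.

If the average is positive, some step separates the nodes. If it is zero, the steps with $\Delta(w)\ne0$ have density zero, so the rows are rearrangements on arbitrarily long runs of consecutive steps.

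For $w\ge n$, each sum $\sum_j\sigma_jf_j(w)^k$ is an exponential polynomial with nonzero bases. It therefore obeys a recurrence that can be run both forwards and backwards. Since it vanishes on arbitrarily long runs, it vanishes for all $w\ge n$. Newton's identities then give $p^w_u\sim p^w_v$ for all $w\ge n$. ∎
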